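# The Worst-Case Initialization Radius of Federated Expectation-Maximization for Mixtures of Linear Regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Expectation-Maximization (EM) is known to recover a mixture of $K$ linear regressions when started within a constant fraction of the minimum separation $\Delta_{\min}$, provided the signal-to-noise ratio (SNR) is high and the number $n$ of samples per client is at least logarithmic in $K$. We show how far the requirement on $n$ can be relaxed. Assume equal weights, Gaussian covariates and noise, and sufficiently high SNR. The largest radius from which population EM converges on every instance, in every dimension, is $K^{-(1+o(1))/n}\Delta_{\min}$ as $(\log K)/n\to\infty$. In particular, a constant radius requires $n=\Omega(\log K)$, however small the noise. For every fixed $n$ and all large $K$, we construct a mixture in dimension at most $K$ whose likelihood has a spurious local maximum within $K^{-1/n}e^{O(\sqrt{\log K})}\Delta_{\min}$ of the truth. An open set of initializations is trapped near it, also for empirical EM with sufficiently many clients. For $n=1$, this shows that the $\widetilde O(1/K)$ radius of Kwon and Caramanis is optimal up to a factor $K^{o(1)}$.

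**Keywords:** Federated Learning, Expectation-Maximization, Lower Bounds, Mixture Models, Spurious Local Maxima

## 1 Introduction

Clients in a federated system often fall into groups that respond differently to the same features. The Federated Mixture of Linear Regressions (FMLR) describes this situation: each of $m$ clients draws all $n$ of its samples from one of $K$ unknown regressions. The EM algorithm suits the model, since each client can compute its own membership probabilities and the server only aggregates weighted least-squares statistics.

Li [Li24] proves fast convergence of federated EM under three conditions. Every initial vector lies within $\alpha\Delta_{\min}$ of its target for a constant $\alpha<1/4$, the SNR is at least of order $\sqrt K$, and $n$ is at least of order $\log K+\log(\sigma+\Delta_{\max})$. Here $\sigma$ is the noise level and $\Delta_{\max}$ is the maximum separation. That paper suggests that the initialization condition can be weakened, and conjectures that well-initialized EM converges in a constant number of iterations whenever the product $mn$ is large.

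For one sample per client, the known guarantee needs a much smaller radius, of order $\Delta_{\min}/(K\log K)$ [KC20b]. This could be an artifact of the analysis: for well-separated Gaussian location mixtures, single observations already allow a radius of nearly $\Delta_{\min}/2$ [SN21]. We therefore ask: ***How accurately must federated EM be initialized when each client holds only $n$ samples?***

### 1.1 Main Results

In the worst case, the relative radius is essentially $K^{-1/n}$. All results assume equal weights and Gaussian data, and our counterexamples have dimension growing with $K$.

- **Spurious maxima close to the truth.** For fixed $n$ and large $K$, we construct a likelihood with a spurious local maximum at relative distance $K^{-1/n+o(1)}$ from the truth. It exists at every SNR above $K^{1/n+o(1)}$, and it traps empirical EM for all large $m$. This is our main result.
- **A matching guarantee.** For all $K$ and $n$, population EM converges if the relative initial error and $1/\mathrm{SNR}$ are both at most $cK^{-1/n}$. The constant $c$ is absolute, and $\Delta_{\max}$ plays no role.
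- **Logarithmically many samples are necessary.** A second example covers growing $n$. Together, the examples show that no guarantee with a constant radius holds for $n=o(\log K)$, whatever lower bound is assumed on the SNR.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 states the results, and Section 5 discusses what remains open. Proofs are in the Appendix.

## 2 Related Work

### 2.1 Data Heterogeneity

Clustered federated learning fits one model to each group of clients [GCYR20]. For EM on clustered regression data, [RGO23] treated two symmetric components. General $K$ was treated in [Li24] and in the closely related paper [TCK24], both with a constant radius and logarithmically many samples per client. These works give sufficient conditions for convergence.

### 2.2 Mixture Models and EM Algorithm

The population analysis of EM was developed in [BWY17]. For $n=1$ and equal weights, [YCS16] proved convergence of noiseless alternating minimization from relative radius $c/K^2$. The closest work to ours is [KC20b], which proves convergence of EM from relative radius $c/(K\log K)$ when $\mathrm{SNR}\ge CK\log^2K$, and also learns the weights. For known equal weights, our Theorem 1 removes these logarithms and covers all $n$. We know of no published lower bound showing that the radius must shrink polynomially in $K$.

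Spurious maxima of Gaussian mixture likelihoods were found in [JZB+16]. They allocate the wrong number of fitted centers to groups of true centers, and by [SN21] none lies close to a well-separated truth. In our main example, every true vector has exactly one fitted vector very close to it. The obstruction concerns the likelihood and not the learning problem, since other methods recover noiseless regression mixtures in polynomial time [CQW26].

We borrow two classical ideas. One is Behrend's use of a sphere to find many lattice points with no three collinear [Beh46]. The other is that majorization algorithms with convex surrogates cannot cross a barrier in the objective; see [JF07].

## 3 Problem Setup and EM Algorithm

### 3.1 Notation

- $\theta^*=(\theta_1^*,\dots,\theta_K^*)$: distinct true vectors in $\mathbb R^d$, with $K\ge2$.
- $\Delta_{\min}$, $\Delta_{\max}$: their smallest and largest pairwise distances.
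- $\mathrm{SNR}=\Delta_{\min}/\sigma$, where $\sigma>0$ is the known standard deviation of the noise.
- $\mathrm{err}(\theta)=\max_k\|\theta_k-\theta_k^*\|$. If this is at most $\Delta_{\min}/2$, no relabeling reduces it.

Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

### 3.2 The FMLR Model

**Assumption 1.** *The $m$ clients are independent. Each observes $X\in\mathbb R^{n\times d}$ and $y=X\theta_z^*+\sigma\xi$. The label $z$ is uniform on $[K]$, the entries of $X$ and $\xi\in\mathbb R^n$ are standard Gaussian, and all of these are independent.*

Assumption 1 is in force throughout.

### 3.3 EM Algorithm

One iteration of population EM is

$$
w_k=\frac{e^{-\|y-X\theta_k\|^2/2\sigma^2}}{\sum_j e^{-\|y-X\theta_j\|^2/2\sigma^2}},\qquad
\theta_k^+=\mathbb E[w_kX^TX]^{-1}\,\mathbb E[w_kX^Ty].
$$

Empirical EM replaces the expectations by averages over the $m$ clients. Up to a positive factor and an additive constant, the negative population log-likelihood is $\mathcal L_\sigma=\sum_l\mathbb E f_l^\sigma$, where

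$$
f_l^\sigma(\theta)=-2\sigma^2\log\sum_k e^{-\|X(\theta_l^*-\theta_k)+\sigma\xi\|^2/2\sigma^2}.
$$

We define $\mathcal L_0$ in the same way from $f_l^0(\theta)=\min_k\|X(\theta_l^*-\theta_k)\|^2$. Comparing the sum with its largest term gives

$$
|f_l^\sigma-f_l^0|\le 2\sigma\|\xi\|\sqrt{f_l^0}+\sigma^2\|\xi\|^2+2\sigma^2\log K. \tag{1}
$$

Hence $\mathcal L_\sigma\to\mathcal L_0$ uniformly on compact sets as $\sigma\to0$.

**Proposition 1 (Capture).** *Let $\Omega$ be compact, and let $\theta^0\in\Omega$ satisfy $\mathcal L_\sigma(\theta^0)<\min_{\partial\Omega}\mathcal L_\sigma$. Then population EM started at $\theta^0$ never leaves $\Omega$. The same holds for empirical EM with the empirical loss. It also holds with the boundary taken inside a linear subspace that EM preserves.*

## 4 Main Results

We begin with the guarantee that our examples will match.

**Theorem 1 (Convergence).** *There is an absolute constant $C_0$ such that, for all $K,n,d$ and $\theta^*$, if*

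$$
\kappa:=K\left(C_0\,\frac{\mathrm{err}(\theta)+\sigma}{\Delta_{\min}}\right)^n\le\frac12,
$$

*then one iteration of population EM satisfies $\mathrm{err}(\theta^+)\le\kappa\,\mathrm{err}(\theta)$. In particular, if $\alpha+1/\mathrm{SNR}\le K^{-1/n}/(2C_0)$, then population EM converges to $\theta^*$ from every point with error at most $\alpha\Delta_{\min}$.*

The proof takes a union bound over the $K-1$ wrong labels. For fixed $n$, the next theorem shows that this loses at most a subpolynomial factor in the radius.

**Theorem 2 (Spurious maxima close to the truth).** *For every $n\ge1$ there are constants $C_n,K_n$ with the following property. Let $K\ge K_n$ and $\Lambda=e^{C_n\sqrt{\log K}}$. There is a configuration $\theta^*$ with $d\le K$ and $\Delta_{\max}\le\Lambda\Delta_{\min}$ such that, whenever $\mathrm{SNR}\ge\Lambda K^{1/n}$:*

*(i) The population log-likelihood has a local maximum $\theta$ with*

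$$
K^{-1/n}\Delta_{\min}\le\mathrm{err}(\theta)\le\Lambda K^{-1/n}\Delta_{\min}. \tag{2}
$$

*(ii) There is a nonempty open set $\mathcal U$ such that, from any initialization in $\mathcal U$, the initialization and all population EM iterates satisfy (2).*

*(iii) Almost surely, for all sufficiently large $m$, the same holds for empirical EM, simultaneously for all initializations in $\mathcal U$.*

*(iv) If also $\mathrm{SNR}\ge K^2$, then (ii) remains true when EM updates the mixing weights, starting from their true values.*

For $n=1$, part (iv) covers the algorithm of [KC20b]. Its radius therefore cannot be improved to $K^{-1+\epsilon}$ for any $\epsilon>0$, even at arbitrarily high SNR. Part (iii) shows that a large product $mn$ does not by itself make well-initialized EM converge to the truth. The conjecture of [Li24] thus needs a separate lower bound on $n$.

The construction uses the following effect. A fitted vector $\theta_k$ can explain a client of another, poorly fitted component $l$ when $X(\theta_k-\theta_l^*)\approx0$. Suppose that the competing components include a box in the integer lattice. If $\theta_k-\theta_l^*$ is an integer vector, the same event makes many competitors give nearly identical predictions. They then cover fewer responses, and $\theta_k$ becomes more useful. We make many such differences integral at once, so that the misplaced vectors hold one another in place.

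For growing $n$ we use a simpler, symmetric example. It provides a bad initialization, although we do not claim a local maximum.

**Theorem 3 (Growing local sample size).** *There are absolute constants $n_0,C_1,\alpha_0>0$ with the following property. Suppose $n\ge n_0$ and $\alpha:=C_1K^{-1/(n+2)}\le\alpha_0$. There are a configuration $\theta^*$ with $d\le K$ and an initialization with error at most $2\alpha\Delta_{\min}$ such that, for all sufficiently small $\sigma$, every population EM iterate has error at least $\alpha\Delta_{\min}/2$ under every labeling.*

To combine the results, let $\alpha^*(K,n)$ be the supremum of those $\alpha$ with the following property. For every $d$, every $\theta^*$, and all sufficiently small $\sigma$ (depending on $\theta^*$), population EM converges to $\theta^*$, up to relabeling, from every point with error at most $\alpha\Delta_{\min}$.

**Corollary 1.**

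*(i) As $(\log K)/n\to\infty$, we have $\alpha^*(K,n)=K^{-(1+o(1))/n}$.*

*(ii) If $n\ge\sqrt{\log K}$, then $cK^{-1/n}\le\alpha^*(K,n)\le CK^{-1/n}$.*

*(iii) For every $\alpha>0$ there is $c_\alpha>0$ such that $\alpha^*(K,n)\ge\alpha$ implies $n\ge c_\alpha\log K$.*

The two terms in the condition on $n$ in [Li24] therefore differ in kind. The term $\log K$ is necessary. For population EM with a sufficiently small constant radius, Theorem 1 shows that the term involving $\Delta_{\max}$ can be dropped, and that a constant SNR suffices once $n\ge\log K$.

## 5 Conclusions and Discussions

At high SNR, the worst-case initialization radius of population EM is governed by $K^{-1/n}$. For fixed $n$, the obstruction is a local maximum of the likelihood, which additional clients do not remove. We do not know whether the factor $\Lambda$ in Theorem 2 is necessary, or what the radius is in a fixed dimension. We also do not show that the SNR condition of Theorem 1 is necessary.

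## A Proof of Proposition 1

The update $\theta^+$ maximizes the concave function

$$
Q(\theta'\mid\theta)=-\frac1{2\sigma^2}\,\mathbb E\sum_kw_k\|y-X\theta'_k\|^2 .
$$

Hence $Q(\theta'\mid\theta)\ge Q(\theta\mid\theta)$ on the whole segment from $\theta$ to $\theta^+$. By Jensen's inequality, the increase in log-likelihood is at least the increase in $Q$. The loss on the segment is therefore at most $\mathcal L_\sigma(\theta)$, so the segment cannot meet $\partial\Omega$. Induction finishes the proof. The argument is unchanged for empirical averages and within an invariant subspace. ∎

## B Proof of Theorem 1

Put $\delta=\mathrm{err}(\theta)$, $\nu=\delta+\sigma$ and $\zeta=\nu/\Delta_{\min}$. Taking $C_0\ge16$ ensures $\zeta\le1/16$. Let $r_j=y-X\theta_j$, and let $\mathbb E_\vartheta$ denote expectation when $y=X\vartheta+\sigma\xi$. The weights $w_j$ are always computed at $\theta$.

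**Lemma 1.** *Let $j\ne l$, and let $\vartheta$ lie on the segment $[\theta_l,\theta_l^*]$. Let $T$ be a product of at most four factors, each equal to $\|r_j\|/\nu$ or of the form $\|Xa+b\xi\|$ with $\|a\|^2+b^2\le1$. Then $\mathbb E_\vartheta[w_jT]\le(C\zeta)^n$.*

*Proof.* Let $\lambda=1/100$. Since $\min(1,e^x)\le e^{px}$ for $p\in[0,1]$,

$$
w_j\le\exp\big(\lambda(\|r_l\|^2-\|r_j\|^2)/\nu^2\big).
$$

The vector $r_l/\nu$ has the form $Xa+b\xi$ above. The entries of $g=r_j/\nu$ have standard deviation $s\ge(\Delta_{\min}-2\delta)/\nu\ge1/(2\zeta)\ge8$. Applying $x\le Ce^{\lambda x^2/8}$ to each factor of $T$ gives

$$
w_jT\le C\exp\Big(\lambda\sum_{i=1}^5\|g_i\|^2-\frac\lambda2\|g\|^2\Big),
$$

where each $g_i$ has the form $Xa+b\xi$ above.

Write $g_i=c_ig+g_i'$ with $|c_i|\le1/s$. Here $(g_1',\dots,g_5')$ is independent of $g$, and its entries have variance at most one. Then $\sum_i\|g_i\|^2\le\|g\|^2/4+2\sum_i\|g_i'\|^2$. Independence and Hölder's inequality give

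$$
\mathbb E_\vartheta[w_jT]\le C(1-20\lambda)^{-n/2}(1+\lambda s^2/2)^{-n/2}\le(C\zeta)^n. \qquad∎
$$

As in [KC20b, Li24], write $\theta_k^+-\theta_k^*=A^{-1}B$, where

$$
A=\sum_l\mathbb E_{\theta_l^*}[w_kX^TX],\qquad B=\sum_l\mathbb E_{\theta_l^*}[w_kX^T(y-X\theta_k^*)].
$$

Fix a unit vector $a$.

### B.1 Bound on A

Keep only the term $l=k$ and use $w_k=1-\sum_{j\ne k}w_j$. Lemma 1 gives $a^TAa\ge n-K(C\zeta)^n\ge1/2$ if $C_0$ is large.

### B.2 Bound on B

Put $f=\langle Xa,y-X\theta_k^*\rangle$ and

$$
\Phi(\vartheta_1,\dots,\vartheta_K)=\sum_{l\ne k}\big(\mathbb E_{\vartheta_l}[w_kf]-\mathbb E_{\vartheta_k}[w_lf]\big).
$$

Since $\mathbb E_{\theta_k^*}f=0$, we have $\langle a,B\rangle=\Phi(\theta^*)$. In the two types of term we use, respectively,

$$
|f|\le\|Xa\|\big(\|r_k\|+\|X(\theta_k-\theta_k^*)\|\big),\qquad
|f|\le\|Xa\|\,\|X(\vartheta_k-\theta_k^*)+\sigma\xi\|.
$$

Lemma 1 gives $|\Phi(\theta^*)|\le3K(C\zeta)^n\nu$.

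For a second bound, let $p_l$ be the density of $(X,y)$ under $\mathbb E_{\theta_l}$. Since $w_kp_l=w_lp_k$, we have $\Phi(\theta)=0$. Differentiate $\Phi$ along the segment from $\theta$ to $\theta^*$. This inserts into each expectation $\mathbb E_{\vartheta_j}$ the score $\langle\xi,X(\theta_j^*-\theta_j)\rangle/\sigma$. The score is bounded by $\delta/\sigma$ times two more factors allowed by Lemma 1. Hence $|\Phi(\theta^*)|\le3K(C\zeta)^n\nu\delta/\sigma$.

As $\nu\min(1,\delta/\sigma)\le2\delta$, we obtain $\|\theta_k^+-\theta_k^*\|\le12K(C\zeta)^n\delta$. Enlarging $C_0$ proves the one-step bound, and iterating it proves convergence. ∎

## C Proof of Theorem 2

### C.1 The construction

Fix $n$. Let $q\ge4$ be an integer depending only on $n$, to be chosen sufficiently large, and let $r$ be a large integer. Define

$$
L=2^r,\qquad \mu=L^{-q},\qquad \mathcal B=\{1,\dots,2L\}^r,\qquad M=\mu|\mathcal B|=L^{r+1-q},
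$$

$$
\rho=(\mu/|\mathcal B|)^{1/n},\qquad \eta=\rho\mu^{3/2},\qquad \tau=L^6\rho,\qquad \beta=\rho\mu^{-4}.
$$

In this appendix, $a\lesssim b$ means that $a\le L^Cb$ for all $r\ge r_0(n,q)$, with $C$ depending **only on $n$ and not on $q$**. Any fixed positive power of $\mu$ therefore dominates the hidden factors once $q$ is large. Also, $\beta$ is eventually smaller than every fixed power of $1/L$.

The squared norm takes at most $rL^2$ values on $\{1,\dots,L\}^r$. So this cube contains a set $S$ of $M$ points of equal norm. No two of them are proportional, and no three are collinear. Color them by $\chi:S\to\{\pm1\}$, with $M/2$ points of each color.

Choose an integer $N\in[\rho^{-n},L^3\rho^{-n}]$, and adjoin new coordinate vectors $u,u_0,u_1,\dots,u_N$ to $\mathbb R^r$. There are three families of components, with disjoint label sets. To each label $k$ we attach a closed ball with center $b_k$.

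| Family | True vector | Center of ball | Radius |
|---|---|---|---|
| sphere, $s\in S$ | $s+\chi(s)\beta u$ | $s-\chi(s)\beta u$ | $\beta$ |
| box, $z\in\mathcal B$ | $z+u_0$ | the true vector | $\eta$ |
| background, $i\in[N]$ | $L^4u_i$ | the true vector | $\eta$ |

Thus $K=M+|\mathcal B|+N$, $d=r+2+N\le K$, $\Delta_{\min}=1$ and $\Delta_{\max}\lesssim1$. Moreover,

$$
|\mathcal B|\rho^n=\mu,\qquad M\rho^n=\mu^2,\qquad 1\le K\rho^n\lesssim1. \tag{3}
$$

Increasing $r$ by one multiplies $\rho^{-n}$ by $2^{q+2}L^2$. Hence every large $K$ arises from some choice of $r$ and $N$.

Let $\Omega$ be the product of the balls. Every $\theta\in\Omega$ satisfies

$$
\beta\le\|\theta_s-\theta_s^*\|\le3\beta\quad(s\in S),\qquad \|\theta_k-\theta_l^*\|\ge\tfrac12\quad(k\ne l). \tag{4}
$$

**Lemma 2 (Barrier).** *Let $q$ be sufficiently large and $0\le\sigma\le\rho\mu^4$. Suppose that $\theta\in\Omega$ and that $\theta_k$ is on the boundary of its ball. Then replacing $\theta_k$ by $b_k$ decreases $\mathcal L_\sigma$ by an amount $\gtrsim\rho^2\mu^3$, uniformly in $\theta$, $k$ and $\sigma$.*

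Sections C.2–C.4 prove the lemma for $\sigma=0$, and Section C.5 adds noise. We fix $\theta$ and $k$ throughout.

### C.2 Preliminary estimates

**Independence.** Consider at most three linearly independent integer vectors of norm at most $L^2$. Their Gram determinant is at least one, so their least singular value is $\gtrsim1$. This remains true if each is moved by at most $3\beta$. For $p\le3$ such perturbed vectors $a_1,\dots,a_p$, Lemma 3(c) gives

$$
\mathbb P(\|Xa_i\|\le2\tau\text{ for all }i\le p)\lesssim\rho^{pn}. \tag{5}
$$

**The background.** For $s\in S$, put $D_s=\min_i\|X(\theta_s^*-L^4u_i)\|$. The vectors $Xu_i$ are independent of one another and of $X\theta_s^*$. By Lemma 3,

$$
\mathbb P(D_s\le\rho\mid X\theta_s^*)\le N(\rho/L^4)^n\le\tfrac12. \tag{6}
$$

Conversely, if $\|X\theta_s^*\|\le L^3$, then each $i$ satisfies $\|X(\theta_s^*-L^4u_i)\|\le\tau$ with conditional probability at least $c_nL^{2n}\rho^n$, for a constant $c_n>0$. Apply this to each half of $[N]$, and use Gaussian tails and $\log K=O(\log^2L)$. With probability at least $1-e^{-L}$, the following *good event* occurs:

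- $\|\xi\|\le L$;
- $\|X(\theta_l-\theta_l^*)\|\le L\eta$ for all labels $l\notin S$;
- for each $s\in S$, at least two indices $i$ satisfy $\|X(\theta_s^*-L^4u_i)\|\le\tau$.

By Cauchy–Schwarz, the complement contributes at most $K^{O(1)}e^{-L/2}$ to the expectations below. This is smaller than every fixed power of $\rho$, and we absorb it without further comment.

**Gains.** Define

$$
R_l=\min_{j\ne k}\|X(\theta_l^*-\theta_j)\|,\qquad
\gamma_l(x)=\mathbb E\big(R_l^2-\|X(x-\theta_l^*)\|^2\big)_+ .
$$

When $\theta_k$ is replaced by $x$, the loss $\mathcal L_0$ equals a constant minus $\sum_l\gamma_l(x)$. We must therefore bound $\sum_l(\gamma_l(b_k)-\gamma_l(\theta_k))$ from below.

On the good event, $R_l\le2\tau$ for $l\in S$, and $R_l\le L\eta$ for $l\notin S\cup\{k\}$. By (3), (4) and Lemma 3,

$$
\sum_{l\notin S\cup\{k\}}\gamma_l(\theta_k)\lesssim K\eta^{n+2}\lesssim\eta^2\mu^{3/2}=\rho^2\mu^{9/2}. \tag{7}
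$$

### C.3 Box and background components

Suppose $k\notin S$, so that $b_k=\theta_k^*$. We have $\mathbb P(R_k\le\eta)\le K(2\eta)^n\lesssim\mu^{3/2}$ and $\mathbb P(\|X(\theta_k-b_k)\|\ge\eta)\ge0.3$. Therefore

$$
\gamma_k(b_k)-\gamma_k(\theta_k)=\mathbb E\min\big(R_k^2,\|X(\theta_k-b_k)\|^2\big)\ge\eta^2/4 .
$$

The map $a\mapsto(R^2-\|a\|^2)_+$ is $2R$-Lipschitz. For $l\in S$, this gives

$$
\gamma_l(\theta_k)-\gamma_l(b_k)\lesssim\rho\eta\cdot\rho^n,
$$

because on the good event the integrand can be positive only when $\|X(\theta_k-\theta_l^*)\|\le2\tau$. The sum over $l\in S$ is $\lesssim\mu^2\rho\eta=\eta^2\mu^{1/2}$. Together with (7) and $\gamma_l(b_k)\ge0$, this shows that $\mathcal L_0$ decreases by at least $\eta^2/8=\rho^2\mu^3/8$.

### C.4 Sphere components

Suppose $k=s\in S$. By (4), the gain from its own component is small:

$$
\gamma_s(\theta_s)\lesssim\rho^2(\rho/\beta)^n\le\rho^2\mu^4. \tag{8}
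$$

Now fix $s'\in S\setminus\{s\}$ and $x$ in the ball of $s$. Write

$$
v=x-\theta_{s'}^*,\qquad c_z=z+u_0-\theta_{s'}^*,\qquad D=D_{s'},\qquad Y_t=\#\{z\in\mathcal B:\|Xc_z\|\le t\}.
$$

#### C.4.1 Decomposition of the gain

First remove the sphere labels $s''\ne s$ from the minimum defining $R_{s'}$. On the good event, this changes the integrand of $\gamma_{s'}(x)$ by at most $4\tau^2$. It changes it only if, for some such $s''$,

$$
\|Xv\|\le2\tau\quad\text{and}\quad\|X(\theta_{s''}-\theta_{s'}^*)\|\le2\tau .
$$

For $s''\ne s'$, this event has probability $\lesssim\rho^{2n}$ by (5), since $s,s',s''$ are not collinear.

For $s''=s'$, the vector $e=\theta_{s'}-\theta_{s'}^*$ has $|\langle e,u\rangle|\ge\beta$ and $\|e\|\le3\beta$, while $|\langle v,u\rangle|/\|v\|\le6\beta$. Thus $\mathrm{dist}(e,\mathbb Rv)\ge\beta-18\beta^2\ge\beta/2$. By Lemma 3(c), the probability is $\lesssim\rho^n\mu^4$. The total change in $\gamma_{s'}(x)$ is therefore $\lesssim\rho^{n+2}\mu^2$.

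Next move all box and background vectors to their true positions. On the good event, this changes the remaining minimum by at most $L\eta$. It therefore changes the gain by $\lesssim\rho\eta\cdot\rho^n=\rho^{n+2}\mu^{3/2}$.

The resulting gain is $\int_0^\tau2t\,\mathbb P(\|Xv\|\le t<D,\ Y_t=0)\,dt$. Using $\mathbb 1\{Y=0\}=(1-Y)+(Y-1)_+$, we obtain

$$
|\gamma_{s'}(x)-F_{s'}(x)-J_{s'}(x)|\lesssim\rho^{n+2}\mu^{3/2}, \tag{9}
$$

where

$$
F_{s'}(x)=\int_0^\tau2t\,\mathbb E\big[(1-Y_t)\,\mathbb 1\{\|Xv\|\le t<D\}\big]\,dt,
$$

$$
J_{s'}(x)=\int_0^\tau2t\,\mathbb E\big[(Y_t-1)_+\,\mathbb 1\{\|Xv\|\le t<D\}\big]\,dt\ \ge0.
$$

#### C.4.2 The term F is nearly constant

Let $P$ be the orthogonal projection onto $\mathrm{span}(\theta_{s'}^*,u_1,\dots,u_N)$. Then $D$ is a function of $XP$. Given $XP$, the pair $(Xv,Xc_z)$ is Gaussian with mean $(XPv,XPc_z)$. Its rows are independent, and their covariance $\Sigma$ is the Gram matrix of $(I-P)v$ and $(I-P)c_z$.

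After deleting the coordinates $u_1,\dots,u_N$, the vectors $\theta_{s'}^*,v,c_z$ lie within $3\beta$ of the independent integer vectors $s'$, $s-s'$, $z+u_0-s'$. Hence $\|\Sigma\|\lesssim1$ and $\|\Sigma^{-1}\|\lesssim1$ for all $x$ in the ball. The derivatives of the conditional density with respect to its mean and to $\Sigma$ are then $\lesssim1$, uniformly in its argument.

Move $x$ linearly from $b_s$ to $\theta_s$ in unit time. Then $\Sigma$ moves at speed $\lesssim\beta$. The mean moves at speed $\|XP(\theta_s-b_s)\|$, whose expectation is $\lesssim\beta$. For $t\le\tau$, it follows that $\mathbb P(\|Xv\|\le t<D,\ \|Xc_z\|\le t)$ changes by $\lesssim\beta\rho^{2n}$. In the same way, $\mathbb P(\|Xv\|\le t<D)$ changes by $\lesssim\beta\rho^n$. Summing over $z$ and using (3),

$$
|F_{s'}(b_s)-F_{s'}(\theta_s)|\lesssim\beta\rho^{n+2}\le\rho^{n+2}\mu^2. \tag{10}
$$

#### C.4.3 The term J is large at the center

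Let $x=b_s$, and suppose $\chi(s')=-\chi(s)$. Then $v=s-s'$ is an integer vector. At least $L^r=|\mathcal B|/L$ points $z\in\mathcal B$ have $z+v\in\mathcal B$.

For such a point, if $\|Xv\|\le t/2$ and $\|Xc_z\|\le t/2$, then both $z$ and $z+v$ are counted by $Y_t$. The number of $z$ for which both are counted is at most $(Y_t-1)_+$, since a counted point maximizing $\langle z,v\rangle$ is not among them. Restricting the integral to $t\in[\rho/2,\rho]$ gives

$$
J_{s'}(b_s)\ge\frac{3\rho^2}4\sum_{z:\ z,\,z+v\in\mathcal B}\mathbb P\big(\|Xv\|\le\rho/4,\ \|Xc_z\|\le\rho/4,\ D>\rho\big).
$$

Here $Pv$ and $Pc_z$ are multiples of $\theta_{s'}^*$ with coefficients $\lesssim1$ in absolute value. Choose $C'$ large, depending only on $n$. By (6), the event $\{\|X\theta_{s'}^*\|\le L^{-C'},\ D>\rho\}$ has probability $\gtrsim1$. On this event, the conditional density from C.4.2 is $\gtrsim1$ on the product of the two balls of radius $\rho/4$. Each probability in the sum is therefore $\gtrsim\rho^{2n}$, and $J_{s'}(b_s)\gtrsim\rho^{n+2}\mu$.

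There are $M/2$ such labels $s'$, so

$$
\sum_{s'\ne s}J_{s'}(b_s)\gtrsim\rho^2\mu^3. \tag{11}
$$

#### C.4.4 The term J is small on the boundary

Let $x=\theta_s$. Then $v=v_0+h$, where

$$
v_0=s-s',\qquad h=\theta_s-b_s-(\chi(s)+\chi(s'))\beta u .
$$

The vector $h$ depends on $s'$ only through its color. Since $\|\theta_s-b_s\|=\beta$, we have $\beta\le\|h\|\le3\beta$.

Call $s'$ *exceptional* if $\sin\angle(h,v_0)<L^{-4}$. Different labels $s'$ give nonparallel integer vectors $v_0$ of norm at most $L\sqrt r$. The sine of the angle between two of them is at least $1/(rL^2)\ge2L^{-4}$. So each color has at most one exceptional label. For these labels, $(Y_t-1)_+\le Y_\tau$ and (5) give $J_{s'}(\theta_s)\lesssim\rho^{n+2}\mu$.

For any other $s'$, bound $(Y_t-1)_+$ by the number of ordered pairs of distinct counted points:

$$
J_{s'}(\theta_s)\le\tau^2\sum_{z\ne z'}\mathbb P\big(\|Xv\|\le\tau,\ \|X(z'-z)\|\le2\tau,\ \|Xc_z\|\le\tau\big).
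$$

Put $a=z'-z$. If $a$ is not parallel to $v_0$, then (5) applies to $v,a,c_z$. These probabilities sum to $\lesssim|\mathcal B|^2\rho^{3n}=\rho^n\mu^2$.

At most $4L$ values of $a$ are parallel to $v_0$. Each satisfies

$$
\mathrm{dist}(a,\mathbb Rv)=\frac{\|a\|\,\|h\|\sin\angle(h,v_0)}{\|v\|}\gtrsim\beta .
$$

The points $c_z$ are $1$-separated and have norm at most $L^2$. Those within $1/4$ of the plane $\mathrm{span}(v,a)$ have $1/2$-separated projections onto it, so their number is $\lesssim1$. By Lemma 3(c), the parallel terms sum to

$$
\lesssim\rho^n(\rho/\beta)^n(1+|\mathcal B|\rho^n)\lesssim\rho^n\mu^4 .
$$

Thus $J_{s'}(\theta_s)\lesssim\rho^{n+2}\mu^2$ for every nonexceptional label. Since $M\mu\ge1$ for large $r$,

$$
\sum_{s'\ne s}J_{s'}(\theta_s)\lesssim M\rho^{n+2}\mu^2=\rho^2\mu^4. \tag{12}
$$

Combining (7)–(12), replacing $\theta_s$ by $b_s$ decreases $\mathcal L_0$ by at least

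$$
L^{-C}\rho^2\mu^3-L^C\rho^2\mu^{7/2},
$$

where $C$ depends only on $n$. For large $q$, this is $\gtrsim\rho^2\mu^3$.

### C.5 Adding noise

Let $0<\sigma\le\rho\mu^4$. We compare the decrease of $f_l^\sigma$ with the decrease of $f_l^0$. On the good event, $f_l^0\le4\tau^2$ for every $l$, both before and after the replacement. By (1), the two decreases differ by $\lesssim\sigma\rho$.

For $l\ne k$, suppose in addition that $\|X(x-\theta_l^*)\|>4\tau$ for both $x=\theta_k$ and $x=b_k$. Since $R_l\le2\tau$ and $\sigma\|\xi\|\le\tau/2$, the value $f_l^0$ does not change, and $f_l^\sigma$ changes by at most $2\sigma^2e^{-3\tau^2/\sigma^2}\le e^{-L}$. The additional condition fails with probability $\lesssim\rho^n$.

The decreases of $\mathcal L_\sigma$ and $\mathcal L_0$ therefore differ by $\lesssim\sigma\rho(1+K\rho^n)\lesssim\rho^2\mu^4$. For large $q$, this completes the proof of Lemma 2. ∎

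### C.6 Completing the proof

Fix $q$. Since $K\ge2^{r^2}$, every fixed power of $L$ is $e^{O(\sqrt{\log K})}$. By (3) and (4), for a suitable $C_n$, every point of $\Omega$ satisfies (2), $\Delta_{\max}\le\Lambda$, and the SNR assumption implies $\sigma\le\rho\mu^4$. Lemma 2 gives

$$
\min_{\partial\Omega}\mathcal L_\sigma\ge\min_\Omega\mathcal L_\sigma+\epsilon
$$

for some $\epsilon\gtrsim\rho^2\mu^3$ that does not depend on $\sigma$.

(i) A minimizer over $\Omega$ is an interior point, so it is a local maximum of the log-likelihood.

(ii) Apply Proposition 1 to each point of $\mathcal U=\{\theta\in\operatorname{int}\Omega:\mathcal L_\sigma(\theta)<\min_\Omega\mathcal L_\sigma+\epsilon/2\}$.

(iii) The loss of one client is continuous in $\theta$ and has an integrable envelope on $\Omega$. By the uniform strong law of large numbers, the correspondingly scaled empirical loss is eventually within $\epsilon/4$ of $\mathcal L_\sigma$ throughout $\Omega$. Proposition 1 applies again.

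(iv) Insert mixing weights $\pi_k$ into the sum defining $f_l^\sigma$. The resulting loss is at least $\mathcal L_\sigma(\theta)$ for every $\pi$, and equals $\mathcal L_\sigma(\theta)+2\sigma^2K\log K$ for uniform $\pi$. If $\sigma\le K^{-2}$, the extra term is below $\epsilon/2$ for large $K$, because $\epsilon\ge K^{-2/n-o(1)}$. The initial loss is then smaller than the loss at every $(\theta,\pi)$ with $\theta\in\partial\Omega$. The $Q$-function gains the concave term $\sum_k\mathbb E[w_k]\log\pi_k$, so the proof of Proposition 1 still applies. ∎

## D Proof of Theorem 3

### D.1 The construction

Let $A$ be a large absolute constant, and let $C_1=A^2$. Take $\alpha_0\le A^{-8}$ sufficiently small and $n_0\ge4$ sufficiently large. The constants $c,C$ below do not depend on $A$. Put

$$
M=\lfloor\alpha A^{-n}K\rfloor,\qquad N=\lfloor K/2\rfloor-M,\qquad \eta=\sqrt\alpha\,K^{-1/n}\le\alpha .
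$$

Since $\alpha K\ge\alpha^{n+2}K=A^{2n+4}$, we have $M\ge2$. Also $K/4\le N\le K/2$.

The true vectors in $\mathbb R^{M+N}$ are the *inner* vectors $\pm e_k$ for $k\le M$, the *outer* vectors $\pm100e_k$ for $k>M$, and the origin if $K$ is odd. Thus $1\le\Delta_{\min}\le\sqrt2$.

Let $\theta(t,R)$ consist of the inner vectors $\pm te_k$, the outer vectors $\pm Re_k$, and the origin if present. This plane is the fixed set of the signed coordinate permutations that preserve the two blocks, acting on vectors and labels together. Population EM commutes with this action, so it preserves the plane. We construct a barrier on the boundary of

$$
\Omega=\{(t,R):|t|\le1-\alpha,\ |R-100|\le\eta\}.
$$

The component at the origin contributes nothing to $\mathcal L_0$.

### D.2 Loss of an inner component

Fix $R$ with $|R-100|\le\eta$. With $V$ as in Lemma 3, define $\rho$ by $NV(\rho/R)=1/4$. Then $c\sqrt nK^{-1/n}\le\rho\le C\sqrt nK^{-1/n}$, so $\rho^2\le n/100$ for small $\alpha_0$. Write

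$$
Z_k=Xe_k,\qquad y=Z_1,\qquad D=\min\Big(\|y\|,\ \min_{k>M,\pm}\|y\pm RZ_k\|\Big).
$$

If $\|y\|>\rho$, a union bound gives $\mathbb P(D>\rho\mid y)\ge1/2$. For an upper bound, we may assume $s<\|y\|$ and keep one sign for each $k$. Lemma 3(b) and $e^{-x}\le6/x^3$ give

$$
\mathbb P(D>s\mid y)\le\exp\big(-\tfrac14(s/\rho)^ne^{-\|y\|^2/R^2}\big)\le C\min\{1,(\rho/s)^{3n}\}\,e^{3\|y\|^2/R^2}. \tag{13}
$$

Integrating yields

$$
\mathbb ED^p\le C\rho^pe^{n/100}\qquad(2\le p\le2n+2). \tag{14}
$$

Let $t\in[0.95,1-\alpha]$ and $p_s=\mathbb P(\|y-tZ_2\|\le s\mid y)\le V(2s)$. When $D>s$, the two events $\|y\pm tZ_k\|\le s$ are disjoint. Each inner component therefore has loss

$$
\ell(t)=\int_0^\infty2s\,\mathbb E\big[\mathbb 1\{D>s,\ (1-t)\|y\|>s\}\,(1-2p_s)^{M-1}\big]\,ds .
$$

By (13), $\mathbb P(D>s,\ \|y\|\le s/\alpha)\le C\min\{1,(\rho/s)^{3n}\}V(s/\alpha)$. So dropping the condition $(1-t)\|y\|>s$ changes the integral by at most $C^n\rho^2/(K\alpha^n)$. Replacing the power by $1-2(M-1)p_s$ makes a pointwise error of at most $2M^2V(2s)^2$. By (14),

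$$
\big|\ell(t)-\mathbb ED^2+2(M-1)g(t)\big|\le C^n\rho^2\Big(\frac1{K\alpha^n}+\frac{M^2}{K^2}\Big), \tag{15}
$$

where $g(t)=\mathbb E(D^2-\|y-tZ_2\|^2)_+$.

We next show that $g$ is decreasing. Write $g(t)=t^{-n}G(t^{-2})$, where

$$
G(\lambda)=(2\pi)^{-n/2}\,\mathbb E\int_{\mathbb R^n}(D^2-\|x-y\|^2)_+\,e^{-\lambda\|x\|^2/2}\,dx
$$

is log-convex on $[0,\infty)$. Put $\Gamma=2\rho^2V(\rho)/(n+2)$. By (14),

$$
G(0)=\frac2{n+2}\,\mathbb E[D^2V(D)]\le C\Gamma e^{n/100}.
$$

Restricting to $D>\rho$ and symmetrizing the integral about $y$ gives

$$
G(1)\ge\Gamma e^{-\rho^2/2}\,\mathbb E\big[\mathbb 1\{D>\rho\}e^{-\|y\|^2/2}\big]\ge\tfrac14\Gamma e^{-n/200}2^{-n/2}.
$$

Thus $\log G(0)-\log G(1)\le0.4n$ for $n\ge n_0$. By convexity, $(\log G)'(\lambda)\ge-0.4n$ for $\lambda\ge1$. Hence

$$
(\log g)'(t)\le-\frac nt+\frac{0.8n}{t^3}\le-0.1n\qquad(0.95\le t\le1).
$$

Since $g(1)=G(1)\ge C^{-n}\rho^2/K$, we conclude that

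$$
g(1-2\alpha)-g(1-\alpha)\ge C^{-n}\alpha\rho^2/K. \tag{16}
$$

### D.3 The barrier

For an outer component, the residual of its own fitted vector is at most $\eta\|Z_k\|$. For $t\in[0.95,1]$, deleting all inner fitted vectors therefore changes its loss by at most

$$
2M\,\mathbb E\big[\eta^2\|Z_k\|^2V(2\eta\|Z_k\|)\big]\le C^nM\eta^{n+2}\le C^n\frac MK\alpha^{(n+2)/2}\rho^2 .
$$

After this deletion, its loss does not depend on $t$. There are at most $K$ outer components, so (15) and (16) give

$$
\begin{aligned}
\frac{\mathcal L_0(1-\alpha,R)-\mathcal L_0(1-2\alpha,R)}{2M\rho^2}
&\ge C^{-n}\frac{\alpha M}K-C^n\Big(\frac1{K\alpha^n}+\frac{M^2}{K^2}+\alpha^{(n+2)/2}\Big)\\
&\ge\alpha^2\Big(\tfrac12(CA)^{-n}-3(C/A^2)^n\Big)>0
\end{aligned} \tag{17}
$$

for large $A$. Here we used $K\alpha^{n+2}=A^{2n+4}$ and $\alpha^{(n-2)/2}\le\alpha^{n/4}\le A^{-2n}$.

Now suppose $|R-100|=\eta$ and $|t|\le1$. For an outer component, the residual of its own fitted vector exceeds $\eta\sqrt n/2$ with probability at least $1/2$. Every other fitted vector is at distance at least one. By Lemma 3, the probability that any of them has residual at most $\eta\sqrt n/2$ is at most $K\eta^n\le1/4$. Hence $\mathcal L_0(t,R)\ge Kn\eta^2/32$. On the other hand, (14) gives, for large $A$,

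$$
\mathcal L_0(1-2\alpha,100)\le2M\,\mathbb ED^2\le C(2/A)^nKn\eta^2<Kn\eta^2/32. \tag{18}
$$

Let $R_0$ minimize $\mathcal L_0(1-2\alpha,R)$ over $|R-100|\le\eta$, and initialize at $\theta(1-2\alpha,R_0)$. This point has error $2\alpha$. The loss is even in $t$, so (17) and (18) show that its loss is strictly below $\min_{\partial\Omega}\mathcal L_0$. By (1), the same is true for $\mathcal L_\sigma$ when $\sigma$ is small.

Proposition 1 keeps all iterates in $\Omega$. There, every fitted vector is at distance at least $\alpha\ge\alpha\Delta_{\min}/2$ from the true vector $e_1$. ∎

## E Proof of Corollary 1

Theorem 1 gives $\alpha^*\ge cK^{-1/n}$. Also $\alpha^*\le1/2$, because two fitted vectors started at the midpoint of a closest pair remain equal.

(i) Every sequence with $(\log K)/n\to\infty$ has a subsequence along which $n$ is constant or tends to infinity. The required upper bound follows from Theorem 2 in the first case and from Theorem 3 in the second.

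(ii) If $n\ge\sqrt{\log K}$, then $K^{-1/(n+2)}\le e^2K^{-1/n}$. So Theorem 3 gives the upper bound whenever its hypotheses hold. Otherwise $K^{-1/n}$ is bounded below by an absolute constant, and $\alpha^*\le1/2$ suffices.

(iii) By (i), $\alpha^*\to0$ as $(\log K)/n\to\infty$. Thus $\alpha^*\ge\alpha$ bounds $(\log K)/n$ in terms of $\alpha$. ∎

## F Auxiliary Lemma

**Lemma 3.** *Let $V(t)$ be $(2\pi)^{-n/2}$ times the volume of a ball of radius $t$ in $\mathbb R^n$, and let $Z\sim\mathcal N(0,I_n)$.*

*(a) $(ct/\sqrt n)^n\le V(t)\le\min\{t,2t/\sqrt n\}^n$.*

*(b) For every $y\in\mathbb R^n$ and $R>0$,*

$$
V(t/R)\,e^{-(\|y\|^2+t^2)/2R^2}\le\mathbb P(\|y-RZ\|\le t)\le V(t/R).
$$

*(c) Let $a_1,\dots,a_p\in\mathbb R^d$, and let $h_i$ be the distance from $a_i$ to $\mathrm{span}(a_1,\dots,a_{i-1})$. Then*

$$
\mathbb P(\|Xa_i\|\le t_i\text{ for all }i)\le\prod_i\min\{1,(t_i/h_i)^n\}.
$$

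*Proof.* Part (a) follows from the volume formula and Stirling's bounds. For (b), the upper bound uses the maximum of the Gaussian density. The lower bound follows by averaging the density at $y+x$ and $y-x$ for $\|x\|\le t$. For (c), given the earlier projections, $Xa_i$ has the law of a fixed vector plus $h_iZ$. Apply (a) and (b) successively. ∎
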